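# When Does the Filtered Kernel Estimator Beat the Standard One? Dimension Four Is Critical

Claude

*Autonomous unpublished manuscript*

**Summary**

The filtered kernel estimator smooths each component of a normal mixture with a normal kernel whose covariance is proportional to that of the component. Taking the true mixture as the filter, we compare its asymptotic mean integrated squared error with that of the best single bandwidth matrix estimator. In dimensions $d\le4$ it is strictly better for every non-normal scale mixture of normals with square integrable second derivatives. For $d\ge5$ it can be worse by an arbitrary factor, even on a scale mixture with two components.

Two repairs are given for such scale mixtures. An explicit ridge proportional to $d-4$ restores the dominance. Bandwidths proportional to the square roots of the standard deviations lose less than 9% in any dimension. Over all normal mixtures with $m$ components, the worst ratio of errors for the original rule is $m^{4/5}$, $m^{2/3}$, $m^{4/7}$, $m^{3/4}$ for $d=1,2,3,4$, up to logarithmic factors.

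**Keywords:** Filtered Kernel Estimator, Scale Mixtures, Relative Efficiency, Critical Dimension.

## 1. INTRODUCTION

Let $x_1,\dots,x_n$ be i.i.d. with density $\alpha$ on $\mathbb R^d$. Write $\varphi_H$ for the $N(0,H)$ density and $\varphi_s$ for $\varphi_{sI}$. The standard kernel estimator (SKE) of Rosenblatt 1956 and Parzen 1962 places the same kernel $\varphi_{h^2U}$ at every observation. Marchette, Priebe, Rogers and Solka 1996 let a normal mixture decide how each observation is smoothed. With

$$\alpha=\sum_{j=1}^m\pi_jf_j,\qquad f_j(x)=\varphi_{\Sigma_j}(x-\mu_j),\qquad \rho_j=\pi_jf_j/\alpha,\tag{1}$$

their filtered kernel estimator (FKE) is

$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\rho_j(x_i)\,\varphi_{h^2U_j}(x-x_i).\tag{2}$$

In their equations (9) and (13) they propose $U_j=\Sigma_j$, which leaves only $h$ to be chosen. We call this the *proportional rule*. They assess it by its *efficiency*, the minimal asymptotic mean integrated squared error (AMISE) of the FKE divided by that of the SKE. Values below one favor the FKE.

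On the fifteen univariate densities of Marron and Wand 1992, their computed efficiency never exceeds one. If the $U_j$ are optimized freely this is automatic, since the SKE is then one of the competitors. For the proportional rule it is not automatic: when the $\Sigma_j$ differ, no value of $h$ gives the SKE. We ask when the pattern in their table is a theorem, and how badly it can fail.

A central role is played by the *scale mixtures*

$$\alpha(x)=\int\varphi_{s\Sigma}(x-\mu)\,G(ds),\tag{3}$$

where $G$ is a probability on $(0,\infty)$. We always assume that their second derivatives are square integrable, so that the SKE has its usual AMISE. The class includes the first example of Marchette et al. 1996, and the Student, logistic and symmetric stable densities; see Andrews and Mallows 1974. For general $G$, the inner sum in (2) becomes an integral against the posterior $G_{x_i}$ of $s$.

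For this class the proportional rule always wins or ties if $d\le4$, and its efficiency is unbounded if $d\ge5$ (Theorem 1). Theorems 2 and 3 give rules which are safe for the class in every dimension. Theorem 4 finds the worst case over all finite normal mixtures, up to logarithms. Theorem 5 shows that the parameters of a correctly specified finite mixture may be replaced by consistent estimates.

The earlier comparisons that we know of proceed density by density. Besides the table above, Hjort and Glad 1995 compare their parametric start estimator with the SKE on the same fifteen densities, and find a smaller AMISE in twelve. Terrell and Scott 1992 show that the merit of nearest neighbor bandwidths depends on the dimension; there, higher dimensions help. Priebe and Marchette 2000 alternate the FKE with mixture fitting. We have not found a dominance theorem for the proportional rule, or a bound on its worst efficiency. The AMISE calculations for normal mixtures that we use are standard; see Wand and Jones 1995.

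## 2. ASYMPTOTICS

Throughout, $a=d/2$, $\|\cdot\|$ is the $L_2$ norm and $\mathcal F$ is the Fourier transform. The positive constants $c,C$ depend only on $d$, except in Theorem 5.

The mean of (2) is $\sum_j\pi_j\varphi_{\Sigma_j+h^2U_j}(x-\mu_j)$, and $\int\varphi_H\varphi_{H'}=(2\pi)^{-a}|H+H'|^{-1/2}$. Hence, as $h\to0$ and $nh^d\to\infty$, the mean integrated squared error is asymptotic to

$$AMISE=\frac{h^4}{4}A+\frac{V}{(4\pi)^anh^d},\tag{4}$$

where

$$A=\Big\|\sum_j\pi_j\operatorname{tr}(U_j\nabla^2f_j)\Big\|^2,\qquad V=\sum_{j,k}B_{jk}\Big|\frac{U_j+U_k}{2}\Big|^{-1/2},\qquad B_{jk}=\int\rho_j\rho_k\alpha .$$

The minimum of (4) over $h$ is a constant times $(A^dV^4n^{-4})^{1/(d+4)}$. The SKE with $U=I$ has $V=1$ and $A=A_0:=\|\Delta\alpha\|^2$. In defining the efficiency we give the SKE its best matrix $U$, so

$$\mathrm{eff}\ \ge\ (A/A_0)^{d/(d+4)}\,V^{4/(d+4)},\tag{5}$$

with equality if $U=I$ is optimal. For all the rules below, the efficiency is invariant under affine changes of coordinates.

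For a scale mixture we may therefore take $\mu=0$ and $\Sigma=I$. We consider rules $U=u(s)I$. Formula (4) remains valid for general $G$ when $A$ and $V$ are finite. Indeed, $h^{-2}\mathcal F(\alpha-E\hat\alpha)$ is nonnegative and increases as $h\downarrow0$, so monotone convergence applies to the bias.

Equality holds in (5) for scale mixtures. This is because $\mathcal F\alpha$ is radial, and the average of $(\xi^TU\xi)^2$ over the unit sphere is at least $(\operatorname{tr}U/d)^2\ge|U|^{2/d}$.

Let $s,t$ be independent with law $G$, and put $w=(s+t)/2$. By Plancherel's theorem, $\int\Delta\varphi_s\Delta\varphi_t$ is a constant times $w^{-a-2}$. Our smoothness assumption thus says that $Ew^{-a-2}<\infty$. We need two further laws for the pair $(s,t)$:

- Under $B$, draw $X$ from $\alpha$, and then draw $s,t$ independently from $G_X$. Both marginals are $G$.
- Under $Q$, the pair has density proportional to $w^{-a}$ with respect to $G\times G$.

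Then (5) becomes

$$\mathrm{eff}^{(d+4)/d}=V^{2/a}\,\frac{E_Q[u(s)u(t)w^{-2}]}{E_Q[w^{-2}]},\qquad V=E_B\Big[\Big(\frac{u(s)+u(t)}2\Big)^{-a}\Big].\tag{6}$$

The law $B$ involves $1/\alpha$ and has no closed form in general. The first lemma removes it.

**Lemma 1:** If $k(s,t)\ge0$ is nonincreasing in each variable, then $E_Bk\le E_Qk$.

pf: By monotone convergence we may assume that $k$ is bounded. If $0<|x|<|x'|$, then $dG_{x'}/dG_x$ is proportional to $\exp\{-(|x'|^2-|x|^2)/2s\}$, which increases with $s$. So $G_x$ increases stochastically with $|x|$, and $\psi(x)=\iint k\,dG_x\,dG_x$ is a nonincreasing function of $|x|$. The same is true of $\alpha(x)$. Chebyshev's association inequality, applied under the density $\alpha$, gives

$$E_Bk=\int\psi\alpha\ \le\ \frac{\int\psi\alpha^2}{\int\alpha^2}.$$

Finally, $\int\psi\alpha^2=E[k\int\varphi_s\varphi_t]=(4\pi)^{-a}E[kw^{-a}]$ and $\int\alpha^2=(4\pi)^{-a}Ew^{-a}$. So the right side is $E_Qk$. ∎

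The second lemma supplies the unfavorable scale mixtures.

**Lemma 2:** Let $d\ge5$, $N\ge1$ and $u(s)=s^\gamma$ with $0<\gamma\le1$. Let $G$ put mass $p_i=N^{-1/2}s_i^{(a+2)/2}$ at $s_i=\epsilon^i$ for $1\le i\le N$, and the remaining mass $p_0$ at $s_0=1$. For all sufficiently small $\epsilon$,

$$\mathrm{eff}^{(d+4)/4}\ \ge\ cN^{-1/2}\sum_{i=1}^Ns_i^{(a+2)/2-a\gamma}.$$

pf: For $i,j\ge1$, the pair $(s_i,s_j)$ contributes at most $N^{-1}(2\epsilon^{|i-j|/2})^{a+2}$ to $Ew^{-a-2}$. Pairs involving $s_0$ contribute at most $2^{a+2}$ in all. So $A_0\le C$. The pair $(s_0,s_0)$ alone gives $A\ge c$.

Let $D_i=\{|x|^2\le s_i\}$ for $i\ge1$. Since $a>2$, we have $p_js_j^{-a}=o(p_is_i^{-a})$ for $j<i$ as $\epsilon\to0$. Also $p_j=o(p_i)$ for $j>i$. Hence

$$\int_{D_i}\alpha\le Cs_i^a\sum_{j<i}p_js_j^{-a}+\sum_{j\ge i}p_j\le Cp_i .$$

By Cauchy–Schwarz, $B_{ii}\ge(\int_{D_i}p_i\varphi_{s_i})^2/\int_{D_i}\alpha\ge cp_i$. Thus $V\ge c\sum_{i\ge1}p_is_i^{-a\gamma}$, and (5) gives the claim. ∎

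**Theorem 1:** Use the proportional rule.

(a) If $d\le4$, every scale mixture with square integrable second derivatives satisfies

$$\mathrm{eff}^{(d+4)/d}\ \le\ 1-E_Q\Big[\Big(\frac{s-t}{s+t}\Big)^2\Big].$$

In particular $\mathrm{eff}\le1$, with equality only if $\alpha$ is normal.

(b) If $d\ge5$, the efficiency is unbounded over scale mixtures with two components.

pf: (a) Since $a\le2$, Lemma 1 and Jensen's inequality give

$$V=E_Bw^{-a}\le E_Qw^{-a}\le(E_Qw^{-2})^{a/2}.$$

So (6) is at most $E_Q[st/w^2]$, which is the stated bound. It equals one only if $s=t$ almost surely, that is, if $G$ is a point mass.

(b) Lemma 2 with $N=1$ and $\gamma=1$ gives $\mathrm{eff}\ge c\,\epsilon^{-(d-4)/(d+4)}$. ∎

The failure in (b) comes from giving a very small bandwidth to a very rare component. One remedy is to add a constant to all the variances. Put

$$\bar s=\big(Ew^{-a}/Ew^{-a-2}\big)^{1/2}=(E_Qw^{-2})^{-1/2}.$$

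For a finite mixture this is a ratio of explicit double sums, and for a normal density it is the variance.

**Theorem 2:** In any dimension, let $u(s)=s+\lambda$ with $\lambda\ge\frac14(d-4)_+\,\bar s$. Every scale mixture with square integrable second derivatives has $\mathrm{eff}\le1$, with equality only if $\alpha$ is normal.

pf: Put $b=(d-4)_+/4$, $\omega=w+\lambda$, and

$$\omega_0^2=E_Q[\omega^2w^{-2}]/E_Q[w^{-2}].\tag{7}$$

We have $u(s)u(t)\le\omega^2$, strictly if $s\ne t$. By Lemma 1, $V\le E_Q\omega^{-a}$. So by (6) it suffices to show that $E_Qz^a\le1$, where $z=\omega_0/\omega$. Since $a\le2+2b$, it is enough to show that $E_Qz^{2+2b}\le1$.

By Minkowski's inequality, $w_0=\omega_0-\lambda$ lies in $(0,\bar s]$. Hence $\beta=\lambda/w_0\ge b$. Direct substitution gives

$$1+\beta(1-z)=\frac{\omega_0}{w_0}\cdot\frac w\omega>0 .$$

Thus (7) says exactly that $(z^2-1)/\{1+\beta(1-z)\}^2$ has mean zero under $Q$. The proof will be complete if we show that

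$$z^{2+2b}-1\ \le\ (1+b)\,\frac{z^2-1}{\{1+\beta(1-z)\}^2}.\tag{8}$$

Lowering $\beta$ to $b$ keeps $1+\beta(1-z)$ positive and does not increase the right side. So we may take $\beta=b$. We use the convexity bound $y^{-b}\ge1+b(1-y)$ for $y>0$.

If $z\ge1$, the mean value theorem gives $z^{2+2b}-1\le(1+b)z^{2b}(z^2-1)$. The convexity bound at $y=z$ then gives (8).

If $z<1$, the convexity bound at $y=z^2$ gives

$$1-z^{2+2b}\ge\frac{(1+b)(1-z^2)}{1+b(1-z^2)}.$$

Since $1+b(1-z^2)\le1+2b(1-z)\le\{1+b(1-z)\}^2$, (8) follows again. ∎

A second remedy is to let the bandwidth grow more slowly than the standard deviation. The rule $u(s)=s^\gamma$ uses bandwidths $h\sigma_j^\gamma$, where $\sigma_j^2=s_j$. It runs from the SKE at $\gamma=0$ to the proportional rule at $\gamma=1$.

**Theorem 3:** Let $u(s)=s^\gamma$ with $0<\gamma\le1$, and put $\theta=\gamma d/(d+4)$.

(a) If $\gamma<\frac12+\frac2d$, every scale mixture with square integrable second derivatives satisfies

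$$\mathrm{eff}\le\Big\{\frac12\Big(\frac{2-2\theta}{1-2\theta}\Big)^{1-\theta}\Big\}^{4/(d+4)}.$$

For $\gamma=1/2$ this is less than $1.09$ in every dimension.

(b) If $d\ge5$ and $\gamma\ge\frac12+\frac2d$, the efficiency is unbounded over finite scale mixtures.

Thus $1/2$ is the largest exponent in $(0,1]$ whose efficiency over scale mixtures is bounded in every dimension.

pf: (a) The hypothesis says that $\theta<1/2$. Rescale so that $Ew^{-a-2}=1$. Since $st\le w^2$, Jensen's inequality gives $A/A_0\le Ew^{2\gamma-a-2}\le1$.

Put $Y=s^{-a-2}$. By convexity, and because the marginals of $B$ are $G$, we have $V\le Es^{-a\gamma}=EY^\theta$. Let $S(y)=P(Y>y)$. Then

$$\int_0^\infty S^2=E\max(s,t)^{-a-2}\le1 .$$

It remains to maximize $EY^\theta=\int\theta y^{\theta-1}S(y)\,dy$ under this constraint, a problem of the type treated by Carlson 1934.

Put $y_0=(1-2\theta)/(2-2\theta)$ and $S_0(y)=\min\{1,(y/y_0)^{\theta-1}\}$. Then $\int S_0^2=1$. Since $S\le1$,

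$$\int(y/y_0)^{\theta-1}(S-S_0)\,dy\le\int S_0(S-S_0)\,dy\le0,$$

the last step by Cauchy–Schwarz. Hence $V\le\int\theta y^{\theta-1}S_0\,dy=\frac12y_0^{\theta-1}$, which gives the bound.

For $\gamma=1/2$, put $x=4/(d+4)\le4/5$. The logarithm of the bound is

$$f(x)=\tfrac12x(1+x)\log(1+1/x)-x\log2 .$$

By the trapezoid inequality, $f''(x)=\log(1+1/x)-\frac12\{x^{-1}+(1+x)^{-1}\}<0$. Also $f(1/4)<0.0782$ and $0<f'(1/4)<0.014$. The tangent at $1/4$ therefore gives $f(x)<0.0859<\log1.09$.

(b) In Lemma 2 the exponent $(a+2)/2-a\gamma$ is at most zero. So $\mathrm{eff}^{(d+4)/4}\ge c\sqrt N$, and $N$ is arbitrary. ∎

We now allow arbitrary means and covariances. Let $W_d(m)$ be the supremum of the efficiency of the proportional rule over mixtures (1) with at most $m$ components. The lower bounds for $W_d(m)$ use moment matching, in the manner of Ghosal and van der Vaart 2001. Write $|\nu|$ for the total mass of a measure $\nu$.

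**Lemma 3:** Let $\sigma>0$, $r\ge1$, and let $k\ge1$ be an integer. Suppose that $|\nu|\le M$ and $\nu\{|y|>r\sigma\}\le e^{-k}M$. There is a measure $\nu'$ with at most $C(rk)^d$ atoms, all in the support of $\nu$, such that $|\nu|-e^{-k}M\le|\nu'|\le|\nu|$ and $g=(\nu-\nu')*\varphi_{\sigma^2}$ satisfies

$$\sigma^d\|g\|_\infty+\sigma^{a+2}\|\Delta g\|\le Ce^{-k}M .$$

pf: By scaling, take $\sigma=1$. Discard the mass outside the ball of radius $r$, and divide the ball into $Cr^d$ pieces of diameter at most one. By Carathéodory's theorem, the mass on each piece can be replaced by at most $k^d$ atoms in the support of that mass, with the same moments of degree less than $k$. Taylor's theorem gives

$$|\mathcal F(\nu-\nu')(\xi)|\le M\big(e^{-k}+2|\xi|^k/k!\big)\le3Me^{-k}\exp(e|\xi|).$$

Multiply by $\exp(-|\xi|^2/2)$, and use Fourier inversion and Plancherel's theorem. ∎

**Theorem 4:** Put $\kappa_d=4/(d+4)$ for $d\le3$, and $\kappa_4=3/4$. For $d\le4$ and $m\ge2$,

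$$c\,m^{\kappa_d}(\log m)^{-5}\le W_d(m)\le C\,m^{\kappa_d}(\log m)^2 .$$

For $d\ge5$ and $m\ge2$, $W_d(m)=\infty$.

pf: The last assertion follows from Theorem 1(b). For the others we use an inequality of the type due to Nash 1958,

$$\|g\|^{1+4/d}\le C\|g\|_1^{4/d}\|\Delta g\|.\tag{9}$$

It follows by optimizing $\|g\|^2\le C(r^d\|g\|_1^2+r^{-4}\|\Delta g\|^2)$ over $r$, and this comes from splitting $\mathcal Fg$ at $|\xi|=r$.

*Upper bound.* Fix any matrix $U$ for the SKE. After an affine change of coordinates, $U$ is a multiple of $I$ and $A_0=1$. We must bound $A^dV^4$. By (9), $\|\alpha\|\le C$.

Let $q_j=(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)$, so that $\operatorname{tr}(\Sigma_j\nabla^2f_j)=(q_j-d)f_j$. For $L=C\log m$ we have $\|q_jf_j1\{q_j>L\}\|\le\|f_j\|/m$. Also $\pi_j\|f_j\|\le\|\alpha\|$. Therefore

$$A^{1/2}\le(L+d+1)\|\alpha\|\le C\log m .$$

Next, $|U|^{-1/2}$ is a convex function of the positive definite matrix $U$. So

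$$V\le\sum_j\pi_j|\Sigma_j|^{-1/2}=(2\pi)^a\sum_j\pi_j\|f_j\|_\infty\le Cm\|\alpha\|_\infty .$$

If $d\le3$, then $\|\alpha\|_\infty\le\int|\mathcal F\alpha|\le C$. Here we use $|\mathcal F\alpha|\le1$ on the unit ball, and Cauchy–Schwarz with $\int_{|\xi|>1}|\xi|^{-4}<\infty$ outside it. This gives the upper bound for $d\le3$.

For $d=4$ we adapt the logarithmic estimate of Brezis and Gallouet 1980. The function $(2\pi)^{-4}|\mathcal Ff_j|/\|f_j\|_\infty$ is the $N(0,\Sigma_j^{-1})$ density. Let $\ell_j^2$ be the largest eigenvalue of $\Sigma_j^{-1}$. This law gives mass at most $1/(4m)$ to $\{|\xi|<\ell_j/(4m)\}$, as one sees from the leading coordinate. By Markov's inequality it gives mass at most $1/(4m)$ to $\{|\xi|>4m\ell_j\}$.

Let $D$ be the union of the $m$ shells $\{\ell_j/(4m)\le|\xi|\le4m\ell_j\}$. Then $\int_D|\xi|^{-4}\le Cm\log m$, and so

$$\|\alpha\|_\infty\le\int_D|\mathcal F\alpha|+\frac1{2m}\sum_j\pi_j\|f_j\|_\infty\le C(m\log m)^{1/2}+\tfrac12\|\alpha\|_\infty .$$

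Hence $V\le Cm^{3/2}(\log m)^{1/2}$, which gives the upper bound for $d=4$.

*Lower bound.* Since $W_d(m)\ge1$, we may assume that $m$ is large. We construct $\alpha=\varphi_1+F'$, where $F'$ is a finite positive combination of spherical normal densities with variances $s_j\le1$, and

$$\textstyle\int F'\le1,\qquad\|\Delta F'\|\le C .$$

Normalizing $\alpha$ changes $A$, $A_0$ and $V$ only by bounded factors. Clearly $A_0\le C$. Also $A=\|\Delta g\|^2$, where $g=\sum_j\pi_js_jf_j$ satisfies $g\ge\varphi_1$ and $\|g\|_1\le2$. So $A\ge c$ by (9). By (5),

$$\mathrm{eff}\ge cV^{4/(d+4)} .$$

To bound $V$, let $\alpha_\sigma$ be the sum of the terms of $\alpha$ with $s_j\le\sigma^2$. At each $x$, and for every $\sigma$, the integrand in $V$ is at least

$$\sigma^{-d}\alpha_\sigma(x)^2/\alpha(x).\tag{10}$$

Suppose first that $d\le3$. For small $\sigma$, apply Lemma 3 to $\nu=N(0,(1-\sigma^2)I)$, with $M=1$, $k=\lceil(d+2)\log(1/\sigma)\rceil$ and $r=C\sqrt k/\sigma$. Put $F'=\nu'*\varphi_{\sigma^2}$. Then $\|\Delta(F'-\varphi_1)\|\le C$ and $\int F'\ge1/2$. By (10) and Cauchy–Schwarz, $V\ge c\sigma^{-d}$. The number of components is at most $C\sigma^{-d}\log^{3d/2}(1/\sigma)$. Taking $\sigma$ as small as $m$ allows proves the lower bound.

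Now let $d=4$. For large $N$, put $\sigma_i=2^{-i}$ and

$$F=\sum_{i=1}^Nc_i\varphi_{\sigma_i^2},\qquad c_i=N^{-1/2}\sigma_i^4 .$$

This is a Gaussian version of the logarithmic profile of Moser 1971. It satisfies $\int F\le1$, $F\le\sqrt N$, and

$$\|\Delta F\|^2\le CN^{-1}\sum_{i,l}2^{-4|i-l|}\le C .$$

Moreover, $F(x)\ge c\sqrt N$ if $|x|\le\sigma_i$ and $N/2\le i\le N$.

We rewrite $F$ so that only narrow components are present near the origin. Let $k=\lceil2\log N\rceil$ and $R=C\sqrt k$, with $C$ large. Start from $\nu_1=c_1\delta_0$. For $i<N$, split $\nu_i$ into its part $\nu_i^{\rm in}$ on $\{|y|\le R\sigma_i\}$ and the remainder $\nu_i^{\rm out}$, and put

$$\nu_{i+1}=\nu_i^{\rm in}*\varphi_{\sigma_i^2-\sigma_{i+1}^2}+c_{i+1}\delta_0 .$$

Finally put $\nu_N^{\rm out}=\nu_N$. By induction,

$$\sum_{l\le i}c_l\varphi_{\sigma_l^2}=\sum_{l<i}\nu_l^{\rm out}*\varphi_{\sigma_l^2}+\nu_i*\varphi_{\sigma_i^2}.$$

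So $F=\sum_i\nu_i^{\rm out}*\varphi_{\sigma_i^2}$, and $\nu_i*\varphi_{\sigma_i^2}\le\sqrt N$ for each $i$. Integrating this inequality over $\{|x|\le(R+1)\sigma_i\}$ gives $|\nu_i^{\rm in}|\le C\sqrt NR^4\sigma_i^4$. Hence $|\nu_i|\le M_i:=C\sqrt NR^4\sigma_i^4$ for all $i$. The recursion and the normal tail bound also give $\nu_i\{|y|>4R\sigma_i\}\le e^{-k}M_i$.

Apply Lemma 3 to each $\nu_i^{\rm out}$, with $\sigma=\sigma_i$ and $r=4R$, and let $F'$ be the resulting approximation to $F$. It has at most $CN\log^6N$ components. Since $d=a+2=4$,

$$\|F'-F\|_\infty+\|\Delta(F'-F)\|\le CN\cdot N^{-2}\sqrt NR^4\to0 .$$

Consider a shell $\{\sigma_{i+1}<|x|\le\sigma_i\}$ with $N/2\le i<N$. For $l\le i$, the components of variance $\sigma_l^2$ have their centers at distance at least $(R-1)\sigma_l$ from this shell. Together they contribute at most $CN^{3/2}R^4e^{-(R-1)^2/2}\le1$ there. Also $\varphi_1\le1$. So $\alpha_{\sigma_i}\ge\alpha/2\ge c\sqrt N$ on the shell.

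By (10), each such shell contributes at least $c\sqrt N$ to $V$. Thus $V\ge cN^{3/2}$ and $\mathrm{eff}\ge cN^{3/4}$. Taking $N$ as large as $m$ allows completes the proof. ∎

The last theorem concerns a fitted filter.

**Theorem 5:** Let $\alpha$ be the member $\eta_0$ of a smooth finite dimensional family of $m$-component normal mixtures with positive weights and nonsingular covariances. Let the $U_j$ be smooth positive definite functions of the parameter $\eta$. Write $\hat\alpha_\eta$ for (2) with $\rho_j$ and $U_j$ computed from $\eta$, and let $h$ be a constant times $n^{-1/(d+4)}$. If $\hat\eta\to\eta_0$ in probability, then

$$\|\hat\alpha_{\hat\eta}-\alpha\|^2-\|\hat\alpha_{\eta_0}-\alpha\|^2=o_P(n^{-4/(d+4)}).$$

pf: On a small ball about $\eta_0$, every derivative of $\rho_j$ in $(x,\eta)$ is bounded by a polynomial in $|x|$. So $g_j=\alpha\rho_j$ and each of its $\eta$-derivatives are bounded in the Schwartz class. Since $\sum_jg_j=\alpha$,

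$$E\hat\alpha_\eta-\alpha=\sum_j(\varphi_{h^2U_j}*g_j-g_j).$$

The multiplier $\exp(-h^2\xi^TU_j\xi/2)-1$ and each of its $\eta$-derivatives are $O(h^2|\xi|^2)$. Hence each $\eta$-derivative of the bias, including the zeroth, has norm $O(h^2)$. Each $\eta$-derivative of $\hat\alpha_\eta$ has integrated variance $O(1/(nh^d))=O(h^4)$.

Thus the $L_2$-valued function $\eta\mapsto h^{-2}(\hat\alpha_\eta-\alpha)$ has bounded second moment in every Sobolev norm on the ball. By Sobolev embedding, its supremum and its Lipschitz constant are $O_P(1)$. The claim follows. ∎

## 3. EXAMPLES

Example 1: Two scales.

Let $G=(1-p)\delta_1+p\delta_\epsilon$, with $p$ fixed and $\epsilon\to0$. Use either $u(s)=s^\gamma$ with $0<\gamma\le1$, or the smallest ridge allowed by Theorem 2. Then $B_{22}\to p$, $V\sim p\,u(\epsilon)^{-a}$ and $A/A_0\sim u(\epsilon)^2$. So

$$\mathrm{eff}\to p^{4/(d+4)} .$$

The two repairs therefore keep the whole of this gain, which is arbitrarily large for small $p$. For $d=1$, the weights $p=1/3$ and $p=9/10$ give limits $0.42$ and $0.92$. These are the weights of the kurtotic and outlier densities of Marron and Wand 1992, which have $\epsilon=0.01$. Marchette et al. 1996 report $0.44$ and $0.91$ for them.

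Example 2: Student densities.

Let $\alpha$ be the $t$ density with $\nu$ degrees of freedom. The posterior of $1/s$ is gamma. Under the proportional rule, the FKE places at $x_i$ a $t$ kernel with $\nu+d$ degrees of freedom and scale

$$h\Big(\frac{\nu+|x_i|^2}{\nu+d}\Big)^{1/2}.$$

Rescale so that $1/s$ is gamma with shape $k=\nu/2$ and rate one. Then $1/w=2TZ(1-Z)$, where $T$ is gamma with shape $2k$ and $Z$ is an independent beta$(k,k)$ variable. Given $X$, the same representation holds with shape $k+a$ in place of $k$, and rate $1+|X|^2/2$. Also $(1+|X|^2/2)^{-1}$ is beta$(k,a)$. Taking moments gives

$$\frac A{A_0}=\frac{2(2k+2a+3)}{(2k+a)(2k+a+1)(k+a+1)},\qquad V=\frac{2^a\,\Gamma(2k+3a)\Gamma(k+2a)}{\Gamma(k)\Gamma(2k+4a)} .$$

Table 1 lists the resulting efficiencies.

Example 3: Different means.

Theorem 1(a) needs the common mean. For $d=1$, as the means move apart,

$$\mathrm{eff}^5\to\frac{(\sum\pi_j^2/\sigma_j)(\sum\pi_j/\sigma_j)^4}{\sum\pi_j^2/\sigma_j^5}.$$

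With weights $(0.9,0.1)$ and standard deviations $(1,2/3)$, the limiting efficiency is $1.025$. So the pattern in the table of Marchette et al. 1996 can fail with only two univariate components.

Example 4: Different shapes.

Theorem 1(a) also needs proportional covariances. Let $2\le d\le4$, and take two centered components with $\Sigma_1=I$, $\Sigma_2=\operatorname{diag}(\delta^{-1},\delta^2,\dots,\delta^2)$ and $\pi_2=p=\delta^5$. Put $K=|\Sigma_2|^{-1/2}$. As $\delta\to0$ we have $K\to\infty$ and $pK\to0$.

Under $f_2$, the first coordinate is of order $\delta^{-1/2}$, so $\rho_1\to0$ in probability. Hence $B_{12}=o(p)$ and $V\ge1+(1-o(1))pK$. The cross term in $A$ is nonnegative by Plancherel's theorem, so $A\ge(1-p)^2\|\Delta\varphi_1\|^2$. Finally,

$$A_0\le\|\Delta\varphi_1\|^2+O(p)+O(p^2K\delta^{-4})=\|\Delta\varphi_1\|^2+o(pK).$$

By (5), $\mathrm{eff}>1$ for small $\delta$.

## 4. DISCUSSION

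The role of dimension four can be seen from a single spike of mass $p$ and standard deviation $\sigma$ on a fixed background. The SKE pays for the spike through a squared bias term of order $p^2\sigma^{-d-4}$. Once the spike rises above the background, the filter detects it, and the proportional rule pays a variance term of order $p\sigma^{-d}$. When $d\ge5$, the first cost can be negligible while the second is enormous. Theorem 1 shows that for $d\le4$ no scale mixture can exploit this effect, even by a constant factor.

Marchette et al. 1996 advise keeping the number of components small. Theorem 4 shows that this matters even when the mixture is exactly right. Many narrow components can add up to a smooth density, and the proportional rule then undersmooths it.

The square root in Theorem 3 is applied to the standard deviations of the components. It is different from the square root law of Abramson 1982, which is applied to the density, and it does not change the order of the bias.

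Our results concern the normal kernel, a correctly specified mixture, and the limit $n\to\infty$ for a fixed density. We make no claim of dominance at a fixed sample size. The constant $1.09$, the size of the ridge, and the powers of $\log m$ in Theorem 4 are not claimed to be best possible. We also leave open which exponents $\gamma<1$ give efficiency at most one for every scale mixture.

## REFERENCES

Abramson, I.S. (1982), "On Bandwidth Variation in Kernel Estimates—A Square Root Law," *The Annals of Statistics*, 10, 1217–1223.

Andrews, D.F. and Mallows, C.L. (1974), "Scale Mixtures of Normal Distributions," *Journal of the Royal Statistical Society, Series B*, 36, 99–102.

Brezis, H. and Gallouet, T. (1980), "Nonlinear Schrödinger Evolution Equations," *Nonlinear Analysis*, 4, 677–681.

Carlson, F. (1934), "Une Inégalité," *Arkiv för Matematik, Astronomi och Fysik*, 25B, 1–5.

Ghosal, S. and van der Vaart, A.W. (2001), "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *The Annals of Statistics*, 29, 1233–1263.

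Hjort, N.L. and Glad, I.K. (1995), "Nonparametric Density Estimation with a Parametric Start," *The Annals of Statistics*, 23, 882–904.

Marchette, D.J., Priebe, C.E., Rogers, G.W. and Solka, J.L. (1996), "Filtered Kernel Density Estimation," *Computational Statistics*, 11, 95–112.

Marron, J.S. and Wand, M.P. (1992), "Exact Mean Integrated Squared Error," *The Annals of Statistics*, 20, 712–736.

Moser, J. (1971), "A Sharp Form of an Inequality by N. Trudinger," *Indiana University Mathematics Journal*, 20, 1077–1092.

Nash, J. (1958), "Continuity of Solutions of Parabolic and Elliptic Equations," *American Journal of Mathematics*, 80, 931–954.

Parzen, E. (1962), "On Estimation of a Probability Density Function and Mode," *Ann. Math. Statist.*, 33, 1065–1076.

Priebe, C.E. and Marchette, D.J. (2000), "Alternating Kernel and Mixture Density Estimates," *Computational Statistics and Data Analysis*, 35, 43–65.

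Rosenblatt, M. (1956), "Remarks on Some Nonparametric Estimates of a Density Function," *Ann. Math. Statist.*, 27, 832–837.

Terrell, G.R. and Scott, D.W. (1992), "Variable Kernel Density Estimation," *The Annals of Statistics*, 20, 1236–1265.

Wand, M.P. and Jones, M.C. (1995), *Kernel Smoothing*, London: Chapman and Hall.

**Table 1:** Efficiency of the proportional rule for Student densities (Example 2).

| Degrees of freedom | $d=1$ | $d=2$ | $d=4$ |
|---|---|---|---|
| 1 | .58 | .48 | .42 |
| 3 | .80 | .71 | .62 |
| 10 | .93 | .88 | .82 |
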